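# The Steiner forest polytope of series–parallel graphs

Claude

*Autonomous unpublished manuscript*

Goemans described by linear inequalities the vertex-weighted Steiner tree polytope of a series–parallel graph. We extend this characterization from one terminal set to arbitrarily many. For a series–parallel graph $G=(V,E)$, we give an explicit linear system, with auxiliary variables, whose projection is the vertex-weighted Steiner forest polytope. The system has the integer decomposition property, and it yields an extended formulation of size $O(|E|+|V|\log|V|)$. Goemans' theorem follows by projecting one of its faces. We also show that $(\min,+)$ dynamic programs for Steiner forests need exponential size on some series–parallel graphs. No larger class of graphs closed under minors and under gluing along an edge admits formulations of polynomial size.

*Key words:* Steiner forest, series–parallel graphs, polyhedral characterization, extended formulations, integer decomposition.

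## 1. Introduction

In the vertex-weighted Steiner forest problem, an undirected graph has costs on its edges and vertices, and several sets of terminals are given. One looks for a cheapest forest in which each set lies within a single tree. For Steiner trees, Goemans [4] proved that generalized subtour elimination constraints describe the polytope whenever the graph is series–parallel. We obtain a complete description for forests on the same graphs, whatever the number of terminal sets.

Section 2 states the problem and our formulation for series–parallel graphs, which uses auxiliary variables. Section 3 shows that it is valid. The main result, in Section 4, is that the formulation is exact and has the integer decomposition property. On these graphs, the problem can therefore be solved in polynomial time for edge and vertex costs of either sign. The proof assembles forests from local pieces, in an order that suits all terminal sets at once. In Section 5, we recover Goemans' theorem by projection, reduce the formulation to nearly linear size, and treat families of disjoint rooted trees. Section 6 gives two lower bounds, one for dynamic programming and one for graphs built from copies of $K_4$.

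## 2. Problem statement and formulation

### 2.1. Definitions

Let $G=(V,E)$ be a loopless graph with $n=|V|\ge3$. Parallel edges are allowed. We write $E(S)$ for the set of edges with both ends in $S$, and $x(F)$ for $\sum_{e\in F}x_e$. A *forest* is an acyclic subgraph $(U,F)$, possibly empty, and its components are its *trees*.

Let $T_1,\dots,T_q\subseteq V$ be nonempty *terminal sets*, where $q\ge0$. A *Steiner forest* is a forest in which each $T_j$ lies within one tree. Intersecting terminal sets can be merged, so we take them to be disjoint.

**Vertex-weighted Steiner forest problem.** Given $G$, the terminal sets, and rational costs $c$ on $E$ and $f$ on $V$, find a Steiner forest $(U,F)$ for which $c(F)+f(U)$ is smallest.

Let $S_{SF}$ be the set of incidence vectors $(x,y)\in\{0,1\}^E\times\{0,1\}^V$ of Steiner forests. Trees without terminals are permitted; Section 5.3 shows how to forbid them.

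An *$r$-tree* is either the empty forest or a tree containing the vertex $r$. Theorem 9 of [4] says that, for series–parallel $G$, the convex hull of the $r$-trees is the polytope $P_{rT}$ given by

$$x(E)=y(V-r),\tag{1}$$
$$x(E(S))\le y(S-v),\qquad v\in S\subseteq V,\tag{2}$$
$$x\ge0,\qquad y_r\le1.\tag{3}$$

A forest has $y(V)-x(E)$ trees. Hence, for $q=0$, the $r$-tree polytope is the face of $\operatorname{conv}(S_{SF})$ defined by (1). For $q=1$, the vertex-weighted Steiner tree polytope is the face $y(V)-x(E)=1$.

Relaxations of the Steiner forest problem on general graphs have been studied by Magnanti and Raghavan [8], Schmidt, Zey and Margot [13], and Byrka, Grandoni and Traub [2].

One might try to describe forests by summing one point of $P_{rT}$ per root, each with $y$ constant on every terminal set. This fails on the cycle $1,2,3,4$ with terminal sets $\{1,3\}$ and $\{2,4\}$. Give weight $1/3$ to the two paths from 1 to 3, rooted at 1, and to the two paths from 2 to 4, rooted at 2. The sum has $y\equiv1$ and $x(E)=8/3$, whereas every Steiner forest has three edges.

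### 2.2. Cells and patterns

A graph is *series–parallel* if it has no $K_4$ minor. A *2-tree* is built from a triangle by repeatedly adding a vertex adjacent to both ends of an existing edge. For series–parallel $G$, one can find in polynomial time a 2-tree $H$ on $V$ in which the ends of every edge of $G$ are adjacent (Wald and Colbourn [14]). Until Section 6, we assume that $G$ is series–parallel and fix such an $H$.

We call the edges of $H$ *links*. Links and triangles of $H$, viewed as vertex sets, are *cells*. There are $O(n)$ cells. Let $L(S)$ and $D(S)$ be the sets of links and of triangles contained in $S$.

Join each triangle to its three links. By induction on the construction of $H$, this gives a tree $\mathcal T$ on the cells, and the cells containing a vertex $v$ form a subtree $\mathcal T_v$.

A *pattern* of a cell $K$ is a collection of disjoint nonempty subsets of $K$, called *blocks*. A vertex is *present* if it lies in a block, and *absent* otherwise. For example, in a triangle $\{u,v,v'\}$ the pattern $[u|vv']$ has two blocks, while $u$ is absent from $[vv']$. A pattern $\pi$ of a triangle restricts to a pattern $\pi|_\ell$ of a link $\ell$ by intersecting the blocks with $\ell$ and discarding empty sets. A forest *induces* on $K$ the pattern whose blocks are the nonempty intersections of its trees with $K$.

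### 2.3. Formulation

For each cell $K$ and pattern $\pi$, a variable $z_K(\pi)$ indicates whether the forest induces $\pi$ on $K$. Let $w_K$ denote the variable of the pattern whose only block is $K$, and put

$$\chi(S)=y(S)-w(L(S))+w(D(S)).$$

The first group of constraints is

$$\sum_\pi z_K(\pi)=1,\quad z_K\ge0,\qquad K\text{ a cell},\tag{4}$$
$$\sum_{\pi:\ \pi|_\ell=\sigma}z_\Delta(\pi)=z_\ell(\sigma),\qquad \ell\text{ a link of the triangle }\Delta,\ \sigma\text{ a pattern of }\ell,\tag{5}$$
$$\sum_{\sigma:\ v\text{ present}}z_\ell(\sigma)=y_v,\qquad \ell\text{ a link},\ v\in\ell,\tag{6}$$
$$x(E)=y(V)-\chi(V),\tag{7}$$
$$x(E(S))\le y(S)-\chi(S),\qquad S\subseteq V,\tag{8}$$
$$x\ge0,\qquad y_t=1\text{ for every terminal }t.\tag{9}$$

Constraints (4)–(6) are the usual consistency conditions along a tree decomposition. Constraints (7) and (8) take the place of (1) and (2).

In each $T_j$, choose a vertex $s$ and call the pairs $\{s,t\}$, $t\in T_j-s$, *demands*. There are fewer than $n$ demands. For each demand, fix a path

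$$\ell_0,\Delta_1,\ell_1,\dots,\Delta_m,\ell_m\qquad(m\ge0)$$

in $\mathcal T$ from a link containing $s$ to a link containing $t$. This is its *route*. The common vertex of $\ell_{i-1}$ and $\ell_i$ is the *pivot* of $\Delta_i$.

Each demand has its own variables $p_v$, for $v\in\ell_0\cup\dots\cup\ell_m$. The variable $p_v$ indicates whether $v$ lies in a tree other than the one containing $s$ and $t$. For each demand we require

$$p_s=p_t=0,\tag{10}$$
$$p_u+p_v=z_{\ell_i}[u|v],\qquad \ell_i=\{u,v\},\ 0\le i\le m,\tag{11}$$

and, for each triangle $\Delta_i=\{u,v,v'\}$ of the route with pivot $u$,

$$p_u\le z_{\Delta_i}[u|vv'],\tag{12}$$
$$1-y_u=z_{\Delta_i}[vv'].\tag{13}$$

Starting from $p_s=0$, the equations (11) express each $p_v$ as an alternating sum of variables $z$. Thus $p$ is a linear function of $z$ and could be eliminated.

Let $Q$ be the polytope of all $(x,y,z,p)$ satisfying (4)–(13). The *extended vector* of a Steiner forest is the 0–1 vector $(x,y,z,p)$ with the meanings given above.

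## 3. Basic properties of $Q$

We first interpret $\chi$. A choice of one pattern per cell is *consistent* if the pattern of each triangle restricts to those of its links. Since $\mathcal T_v$ is connected, each vertex $v$ is then present either in all its cells or in none. Such a choice therefore defines 0–1 vectors $y$ and $z$, and hence $\chi$.

**Lemma 1.** *For a consistent choice of patterns, let $U$ be the set of present vertices and let $J=\{\ell:w_\ell=1\}$. Then:*

(i) *$\chi(S)$ is the number of components of the subgraph of $(U,J)$ induced by $S\cap U$.*

(ii) *The ends of a link are connected in $(U,J)$ if and only if the link belongs to $J$.*

**Proof.** If two links of a triangle $\Delta$ belong to $J$, then $w_\Delta=1$ and the third link belongs to $J$ as well.

(i) Insert the vertices of $S\cap U$ in the order of construction of $H$. Each new vertex has 0, 1 or 2 links of $J$ to the vertices already inserted, and $\chi$ increases by 1, 0 or 0 respectively. In the last case, the two neighbors are already joined by a link of $J$. So existing components never merge, and their number changes exactly as $\chi$ does.

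(ii) Take $S=V$ and use induction on the later end $v'$ of the link $uv'$. Suppose that $u$ and $v'$ are connected. Since components never merge, they are connected as soon as $v'$ is inserted. Then either $uv'\in J$, or $vv'\in J$ for the other earlier neighbor $v$ of $v'$, with $v$ connected to $u$. In the second case $uv\in J$ by induction, so again $uv'\in J$. The converse is trivial. □

**Proposition 2.** *The extended vector of every Steiner forest belongs to $Q$.*

**Proof.** Constraints (4)–(6) and (9) are immediate. Apply Lemma 1 to the patterns induced by the forest $(U,F)$. The ends of each edge of $F$ form a link of $J$. So the forest $(S\cap U,F\cap E(S))$, which has $y(S)-x(E(S))$ trees, has at least $\chi(S)$ trees. This is (8). The components of $(U,J)$ have the same vertex sets as the trees of $(U,F)$, which gives (7).

Consider a demand $\{s,t\}$, and let $A$ be the vertex set of the tree containing it. The union of the subtrees $\mathcal T_v$, $v\in A$, is connected and contains $\ell_0$ and $\ell_m$. Hence every link of the route meets $A$, and (10) and (11) follow. If the pivot $u$ of $\Delta_i=\{u,v,v'\}$ is not in $A$, then $v,v'\in A$. The pattern of $\Delta_i$ is then $[u|vv']$ if $u\in U$, and $[vv']$ otherwise. This gives (12) and (13). □

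Next we put (7) and (8) in compact form. Consider a nonempty subtree $\mathcal S$ of $\mathcal T$ that contains all three links of each of its triangles. We call the union $S$ of its cells a *solid* set.

The cells contained in $S$ are exactly those of $\mathcal S$. Indeed, for a cell $K\subseteq S$, the subtrees $\mathcal S$ and $\mathcal T_v$, $v\in K$, meet pairwise. By the Helly property of subtrees, some cell of $\mathcal S$ contains $K$, and so $K\in\mathcal S$.

**Proposition 3.** *For $w\ge0$, the following are equivalent.*

(i) *Constraints (7) and (8) hold.*

(ii) *Constraint (7) holds, and (8) holds for all solid sets.*

(iii) *There are numbers $a_{\Delta\ell}\ge0$, for $\ell\subset\Delta$, such that every triangle $\Delta$ and every link $\ell$ satisfy*

$$\sum_{\ell\subset\Delta}a_{\Delta\ell}=w_\Delta,\qquad x(E(\ell))+\sum_{\Delta\supset\ell}a_{\Delta\ell}=w_\ell.\tag{14}$$

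*When they hold and $x,w$ are integral, $a$ can be taken integral.*

**Proof.** Put $b_\ell=w_\ell-x(E(\ell))$. Then (8) reads

$$w(D(S))\le b(L(S)),\tag{15}$$

and (7) asks for equality when $S=V$. Summing (14) shows that (iii) implies (i), and (i) clearly implies (ii).

Assume (ii). Links are solid, so $b\ge0$. By (7), system (14) is a transportation problem whose supplies $w_\Delta$ and requirements $b_\ell$ have the same total. It is feasible provided that $w(X)\le b(N(X))$ for every set $X$ of triangles, where $N(X)$ is the set of their links. For integral data it then has an integral solution.

It suffices to check this condition when $X\cup N(X)$ is connected in $\mathcal T$. The union $S$ of the triangles in $X$ is then solid, with $D(S)=X$ and $L(S)=N(X)$. So the condition is (15). □

## 4. Polyhedral characterization for series–parallel graphs

Besides [4], complete descriptions of tree polyhedra on these graphs were found by Prodon, Liebling and Gröflin [11] in the directed case and by Margot, Prodon and Liebling [9] for unrooted trees. Extended formulations for trees also follow from dynamic programming, by the method of Martin, Rardin and Campbell [10].

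Forests are harder. Many demands may cross a separator of two vertices, and they can be divided between these vertices in exponentially many ways. Richey and Parker [12] asked for the complexity of the problem on series–parallel graphs. For nonnegative edge costs, Gassner [3] solved the outerplanar case, and Bateni, Hajiaghayi and Marx [1] gave a polynomial algorithm for all series–parallel graphs. They showed that the cost of dividing the demands is a submodular function, which they represented by the cuts of a digraph. We know of no earlier complete description of the polytope for this class.

**Theorem 4.** *Let $G$ be series–parallel, with any terminal sets. For every positive integer $k$, each integral point of $kQ$ is the sum of the extended vectors of $k$ Steiner forests. Consequently, $Q$ is the convex hull of these vectors, and*

$$\operatorname{conv}(S_{SF})=\{(x,y):(x,y,z,p)\in Q\text{ for some }z,p\}.$$

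The submodularity found in [1] suggests rounding all demands by a common threshold, as for the Lovász extension [7]. We do so by ordering the patterns $[u|v]$ along each link. The orders are matched around the corners of each triangle, as when a normal curve on a triangulated surface is rebuilt from its coordinates.

Fix an integral point $(x,y,z,p)$ of $kQ$. It satisfies (4)–(13) with the constant 1 replaced by $k$. Let $a$ be a nonnegative integral solution of (14).

Give each cell $K$ a set of $k$ *slots*, of which $z_K(\pi)$ carry the pattern $\pi$. A slot is *full* if $K$ is a block of its pattern. A slot of a link $uv$ is *split* if its pattern is $[u|v]$. We mark the slots as follows.

- Each full slot of a triangle $\Delta$ receives a *target* link. Exactly $a_{\Delta\ell}$ of them have target $\ell$.
- Each full slot of a link $\ell$ receives an *owner*. Each edge $e\in E(\ell)$ owns $x_e$ of them, and each triangle $\Delta\supset\ell$ owns $a_{\Delta\ell}$.
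- The split slots of a link $\ell=uv$ are placed in a row from $u$ to $v$. The *$u$-rank* of a slot is its position counted from $u$, and the *$v$-rank* is counted from $v$. The two ranks add up to $z_\ell[u|v]+1$.
- For each vertex $u$ of a triangle $\{u,v,v'\}$, the slots with pattern $[u|vv']$ are numbered $1,2,\dots$.

The first two markings are possible by (14).

**Lemma 5.** *Let $\ell=uv$ be a link of $\Delta=\{u,v,v'\}$. There is a bijection from the slots of $\Delta$ to those of $\ell$ such that:*

(a) *a slot with pattern $\pi$ goes to a slot with pattern $\pi|_\ell$;*

(b) *the slots with target $\ell$ go exactly to the slots owned by $\Delta$;*

(c) *the $i$th slot with pattern $[u|vv']$ goes to the split slot of $u$-rank $i$, and the $i$th slot with pattern $[v|uv']$ goes to the split slot of $v$-rank $i$.*

**Proof.** The two sets in (b) each consist of $a_{\Delta\ell}$ full slots. By (5),

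$$z_\Delta[u|vv']+z_\Delta[v|uv']\le z_\ell[u|v],$$

so the two parts of the row used in (c) are disjoint. We thus have a partial bijection satisfying (a), (b) and (c). By (5), for each pattern $\sigma$ of $\ell$, there are as many unmatched slots of $\ell$ carrying $\sigma$ as unmatched slots of $\Delta$ restricting to $\sigma$. Match these arbitrarily. □

Fix such a bijection for every edge of $\mathcal T$. Because $\mathcal T$ is a tree, the bijections divide the slots into $k$ *layers*, each with one slot in every cell. The patterns of a layer are consistent by (a). For a given layer, let $U$ be the set of present vertices, and let $F$ be the set of edges of $G$ that own a slot of the layer.

**Lemma 6.** *$(U,F)$ is a forest, and it induces the patterns of the layer.*

**Proof.** Call a cell full if its slot in the layer is full, and let $J$ be the set of full links. Draw an arc from each link of $J$ owned by a triangle to that triangle. Draw arcs from each full triangle to its two links other than the target.

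By (b), a triangle owns a link in this layer exactly when that link is its target. So no edge of $\mathcal T$ is directed both ways, and the arcs form no directed cycle.

We claim that $F$ connects the ends of each $\ell\in J$. Use induction on the length of a longest directed path from $\ell$. If $\ell$ is owned by an edge, that edge lies in $F$. If $\ell$ is owned by a triangle, the other two links of the triangle lie in $J$, and $F$ connects their ends by induction. This proves the claim. Thus $(U,F)$ and $(U,J)$ have the same components.

Each full triangle owns exactly one link of $J$, and every other link of $J$ contributes one edge to $F$. If there are $\tau$ full triangles, then $|F|=|J|-\tau$. By Lemma 1(i), the number of components is $|U|-|J|+\tau=|U|-|F|$. Hence $(U,F)$ is acyclic. By Lemma 1(ii), two vertices of a cell lie in the same tree exactly when they lie in the same block. □

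**Lemma 7.** *$(U,F)$ is a Steiner forest.*

**Proof.** Every terminal $t$ has $y_t=k$, so it is present in every layer. Fix a demand $\{s,t\}$, and let $A$ be the vertex set of the tree containing $s$.

Say that an end $u$ of $\ell_i$ is *excluded at $\ell_i$* if $u$ is absent, or if the layer's slot of $\ell_i$ is split and has $u$-rank at most $p_u$. By (11), the two ranks of a split slot of $\ell_i=uv$ add up to $p_u+p_v+1$. So exactly one end of a split slot is excluded.

We prove by induction on $i$ that *$\ell_i$ has a non-excluded end, and every such end lies in $A$*. If neither end is excluded, the slot is full and both ends lie in the same tree. It therefore suffices to find one non-excluded end in $A$. For $i=0$ we can take $s$, since $p_s=0$.

Let $\ell_{i-1}=uv$ and $\ell_i=uv'$. By (12) and (c), the following three statements are equivalent:

- the slot of $\ell_{i-1}$ is split and has $u$-rank at most $p_u$;
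- the slot of $\Delta_i$ has pattern $[u|vv']$ and number at most $p_u$;
- the slot of $\ell_i$ is split and has $u$-rank at most $p_u$.

So $u$ is excluded at both links or at neither.

*Case 1: $u$ is excluded at neither link.* Then $u\in A$ by induction, and $u$ is the required end of $\ell_i$.

*Case 2: $u$ is excluded at both links.* Then $v\in A$ by induction. If $u$ is present, the pattern of $\Delta_i$ is $[u|vv']$. If $u$ is absent, the pattern is $[vv']$, because by (13) all $k-y_u$ slots of $\Delta_i$ in which $u$ is absent carry this pattern. Either way, $v'\in A$. The slot of $\ell_i$ is split with $u$ excluded, or it has pattern $[v']$. So $v'$ is not excluded, and it is the required end.

Finally, $t$ is present and $p_t=0$, so $t$ is not excluded at $\ell_m$. Hence $t\in A$. □

**Proof of Theorem 4.** By Lemmas 6 and 7, the layers give $k$ Steiner forests. An edge $e$ lies in $x_e$ of them, a vertex $v$ lies in $y_v$ of them, and $z_K(\pi)$ of them induce $\pi$ on $K$. Since $p$ is a linear function of $z$, their extended vectors add up to $(x,y,z,p)$.

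Every extreme point of $Q$ is rational. Applying the above to an integral multiple of it shows that it is an average of extended vectors. Together with Proposition 2, this proves the theorem. □

By Proposition 3, we may replace (7) and (8) by (14) and $a\ge0$. As $\mathcal T$ is a tree, (14) determines $a$ from $x$ and $w$. So the extreme points of this system of polynomial size still correspond to Steiner forests.

**Corollary 8.** *On series–parallel graphs, the vertex-weighted Steiner forest problem can be solved in polynomial time for edge and vertex costs of arbitrary sign.* □

## 5. Projections and variants of $Q$

### 5.1. Trees

For trees, the auxiliary variables can be eliminated. Theorem 4 then gives Goemans' theorem in the original variables, in a stronger integral form.

**Corollary 9.** *Let $G$ be series–parallel. Every integral $(x,y)$ satisfying (2) and $x\ge0$ is the sum of the incidence vectors of $y(V)-x(E)$ trees. In particular, every integral point of $kP_{rT}$ is a sum of $k$ incidence vectors of $r$-trees.*

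**Proof.** Put $g(S)=y(S)-x(E(S))$ and fix a positive integer $k\ge g(V)$. We lift $(x,y)$ to an integral point of $kQ$, with $q=0$. Define

$$h(A)=\min\{g(S):A\subseteq S\subseteq V\}.$$

Since $g$ is submodular, $h$ is submodular and nondecreasing. By (2), we have $y\ge0$, $h(\emptyset)=0$ and $h(\{v\})=y_v$. Also $h(V)=g(V)\le k$.

Suppose that $V=V_1\cup V_2$ and $E=E(V_1)\cup E(V_2)$, and let $C=V_1\cap V_2$. We claim that

$$h(A)+h(B)=h(A\cup B)+h(C)\qquad\text{if }C\subseteq A\subseteq V_1,\ C\subseteq B\subseteq V_2.\tag{16}$$

Submodularity gives "$\ge$". For the converse, let $S$ and $S'$ attain $h(A\cup B)$ and $h(C)$. Every $X\supseteq C$ satisfies $g(X)=g(X\cap V_1)+g(X\cap V_2)-g(C)$. So the values of $g$ on $(S\cap V_1)\cup(S'\cap V_2)\supseteq A$ and on $(S'\cap V_1)\cup(S\cap V_2)\supseteq B$ add up to $g(S)+g(S')$. This proves (16).

Set $z=0$ on patterns with two or more blocks. Identify the other patterns of a cell $K$ with the subsets of $K$, and define integers $z_K(B)$ by Möbius inversion from

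$$\sum_{B\subseteq K\setminus A}z_K(B)=k-h(A),\qquad A\subseteq K.$$

The equations in (4)–(6) follow, with $k$ in place of 1. Inclusion–exclusion gives $\chi(K)=h(K)$ for every cell. Moreover,

$$z_K(\emptyset)=k-h(K),\qquad z_K(\{u\})=h(K)-h(K-u),$$
$$z_K(\{u,v\})=h(K-u)+h(K-v)-h(K)-h(K-u-v),$$

and these are nonnegative. It remains to check (7), (8) and $w_\Delta\ge0$.

A solid set is built from a link by repeatedly attaching a triangle $\Delta$ along a link $\ell$. Each step increases $\chi$ by $\chi(\Delta)-\chi(\ell)$. It increases $h$ by $h(\Delta)-h(\ell)$: apply (16), with $V_2$ the union of the cells in the component of $\mathcal T-\ell$ containing $\Delta$, and $V_1$ the union of the other cells. Hence $\chi(S)=h(S)\le g(S)$ for every solid $S$, with equality for $S=V$. This is (7), together with (8) for solid sets.

For a triangle $\Delta$, the three components of $\mathcal T-\Delta$ give three solid sets. Adding (15) for these and using (7), we get

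$$w(D(V))-w_\Delta\le b(L(V))=w(D(V)).$$

So $w_\Delta\ge0$, and Proposition 3 gives all of (8).

By Theorem 4, $(x,y)$ is a sum of $k$ forests, which have $g(V)$ trees altogether. If $(x,y)\in kP_{rT}$, then $g(V)=y_r\le k$, so each of these trees contains $r$. Add $k-y_r$ empty $r$-trees. □

### 5.2. A formulation of nearly linear size

The routes may have total length of order $n^2$. Different demands can, however, share most of their constraints.

**Theorem 10.** *If $G$ is series–parallel, then $\operatorname{conv}(S_{SF})$ is the projection of a polyhedron with $O(|E|+n\log n)$ variables and constraints.*

**Proof.** Constraints (4)–(6), (9) and (14) have size $O(|E|+n)$. There are at most three distinct equations (13) per triangle. So only (10)–(12) must be compressed. By Theorem 4, we may add the bounds $0\le p\le1$.

Designate one end of each link as its *head*. Let $R$ be a path of $\mathcal T$ between two links, and impose (11), (12) and the bounds along $R$. Let $\theta$ and $\theta'$ be the values of $p$ at the heads of the first and last links. If $R$ has one triangle, the feasible pairs are given by

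$$\theta'=\varepsilon\theta+\alpha,\qquad\beta\le\theta\le\gamma.\tag{17}$$

Here $\varepsilon=\pm1$ depends only on $R$, and $\alpha$ is linear in $z$. The bound $\beta$ is a maximum, and $\gamma$ a minimum, of a bounded number of affine functions of $z$.

Now let $R$ be the concatenation of $R_1$ and $R_2$. These share only the variables $p$ of their common link, which are determined by the value at its head. So (17) holds for $R$, with $\varepsilon=\varepsilon_1\varepsilon_2$, $\alpha=\varepsilon_2\alpha_1+\alpha_2$, and

$$\beta=\max(\beta_1,\beta_2-\alpha_1),\quad\gamma=\min(\gamma_1,\gamma_2-\alpha_1)\qquad\text{if }\varepsilon_1=1,$$
$$\beta=\max(\beta_1,\alpha_1-\gamma_2),\quad\gamma=\min(\gamma_1,\alpha_1-\beta_2)\qquad\text{if }\varepsilon_1=-1.$$

We use the standard doubling scheme for paths in a tree. Root $\mathcal T$ at a link. Call a path between links *basic* if it has one triangle, or if it runs straight up or straight down through $2^j$ triangles for some $j\ge1$. There are $O(n\log n)$ basic paths, and each one with several triangles is the concatenation of two others.

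Introduce variables $\alpha,\beta,\gamma$ for each basic path. Impose the relations above, relaxing "$\beta=\max$" to "$\beta\ge\max$" and "$\gamma=\min$" to "$\gamma\le\min$". This takes a bounded number of linear constraints per path. The exact values remain feasible. By induction, any feasible $\beta$ is at least its exact value and any feasible $\gamma$ is at most its exact value. So no new pair $(\theta,\theta')$ is admitted.

Every route with $m\ge1$ is a concatenation of $O(\log n)$ basic paths. Keep only the head values at the ends of these pieces, impose (17) on each piece, and express (10) through (11). A route with $m=0$ needs only the equation $z_{\ell_0}[s|t]=0$. There are fewer than $n$ demands, so the bound follows. □

### 5.3. Several roots

Let $\Lambda$ be a finite set of colors. A *colored* Steiner forest assigns a color to each of its trees. Let $(x^\lambda,y^\lambda)$ be the incidence vector of the union of the trees of color $\lambda$.

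To describe these vectors, give a color to every block of a pattern. Keep (4) and (5), impose (6)–(8) and $x\ge0$ for each color separately, and require $y=\sum_\lambda y^\lambda$ to equal 1 on the terminals.

For each demand, let $p_v^{\lambda\mu}$ indicate that the tree of the demand has color $\mu$ and that $v$ lies in another tree, of color $\lambda$. Impose (10) for all $\lambda,\mu$, and replace (11)–(13) by

$$p_u^{\lambda\mu}+p_v^{\mu\lambda}=z_{\ell_i}[u^\lambda|v^\mu],\qquad p_u^{\lambda\mu}\le z_{\Delta_i}[u^\lambda|(vv')^\mu],\qquad 1-y_u=\sum_\mu z_{\Delta_i}[(vv')^\mu].$$

Call the resulting polytope $Q_\Lambda$.

**Theorem 11.** *If $G$ is series–parallel, the conclusions of Theorem 4 hold for $Q_\Lambda$ and colored Steiner forests.*

**Proof.** Validity follows as in Proposition 2, because every link of a route meets the tree of its demand. Again $p$ is a linear function of $z$.

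For the decomposition, apply Proposition 3 and assign targets and owners for each color separately. Use a separate row for each pattern $[u^\lambda|v^\mu]$, and a separate numbering for each pattern $[u^\lambda|(vv')^\mu]$. Lemma 5 still holds, since (5) gives

$$z_\Delta[u^\lambda|(vv')^\mu]+z_\Delta[v^\mu|(uv')^\lambda]\le z_\ell[u^\lambda|v^\mu].$$

The proof of Lemma 6 is unchanged. In a layer, a present vertex has the same color in all its cells, and the ends of a full link have the same color. So each tree has one color, and an edge $e$ receives color $\lambda$ in exactly $x_e^\lambda$ layers.

In Lemma 7, exclude $u$ at a slot $[u^\lambda|v^\mu]$ when its $u$-rank is at most $p_u^{\lambda\mu}$. Exactly one end of a split slot is again excluded. The three displayed statements are equivalent for each pair $(\lambda,\mu)$, because $[u^\lambda|(vv')^\mu]$ gives the same pair of colors to both links at $u$. The two cases are then as before. □

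Take a set of roots $R\subseteq V$ as the set of colors. The number of trees of color $r$ is at least $y_r^r$, with equality exactly when they form an $r$-tree. So imposing (1) on each $(x^r,y^r)$ defines a face of $Q_R$. This face describes the families of disjoint $r$-trees, $r\in R$, in which every terminal set lies within one member. By Proposition 3, it has a formulation of polynomial size.

If $R$ consists of one vertex from each terminal set, the unions of these families are exactly the Steiner forests in which every tree contains a terminal.

## 6. Lower bounds

Let $\Gamma$ be a graph with vertex set $N$ and no isolated vertex. We encode its stable sets by Steiner forests in two ways. In both, take two *hubs* $\rho_1,\rho_2$ and join each $i\in N$ to both hubs. For each edge $ij$ of $\Gamma$, add a copy $i_j$ of $i$ and a copy $j_i$ of $j$. Each $i$ forms a terminal set with its copies, and each hub has a terminal set of its own.

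- The graph $G_1$ is defined when $\Gamma$ is bipartite, with sides $N_1,N_2$. For each edge $ij$ with $i\in N_1$, add the path $\rho_1,i_j,j_i,\rho_2$. Let $e_i=i\rho_2$ for $i\in N_1$, and $e_j=j\rho_1$ for $j\in N_2$.
- In the graph $G_2$, join every copy to both hubs. For each edge $ij$, add a vertex adjacent only to $i_j$ and $j_i$, and put it in the terminal set of $\rho_1$. Let $e_i=i\rho_2$ for all $i\in N$.

The graph $G_1$ is series–parallel. The graph $G_2$ uses the gadget from the NP-hardness proof for treewidth three in [1, Section 8]; see also [3].

**Lemma 12.** *In both $G_1$ and $G_2$, the sets $\{i:e_i\in F\}$, taken over the Steiner forests with fewest edges, are exactly the stable sets of $\Gamma$.*

**Proof.** Every vertex is a terminal, and every tree of a Steiner forest must contain a hub. So a Steiner forest has at least $|V|-2$ edges, with equality exactly when the hubs lie in different trees. Each $i\in N$ is then joined to exactly one hub, and its copies lie in the tree of that hub.

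Consider the vertices added for an edge $ij$. In $G_1$, they can be attached as required unless $i\in N_1$ is joined to $\rho_2$ and $j$ to $\rho_1$. In $G_2$, they can be attached unless both $i$ and $j$ are joined to $\rho_2$. In each case, the only forbidden choice is $e_i,e_j\in F$. □

A *$(\min,+)$ circuit* computes a number from the edge costs and the constant 0, using binary minima and sums. It is the usual model of a pure dynamic program. The next result shows that such programs cannot provide a formulation of polynomial size for forests, as they do for trees.

**Proposition 13.** *For infinitely many $n$, there is a series–parallel instance on $n$ vertices such that every $(\min,+)$ circuit computing the least cost of a Steiner forest, for all nonnegative edge costs and zero vertex costs, has $2^{\Omega(n)}$ gates.*

**Proof.** Korhonen [6, Theorem 1] proved that a $(\max,+)$ circuit computing the maximum weight of a stable set, in a graph of treewidth $\tau$ and maximum degree $\delta$, has $2^{\Omega(\tau/\delta)}$ gates. Let $\Gamma$ be a bipartite expander of bounded degree. Its treewidth is $\Omega(|N|)$, and $G_1$ has $O(|N|)$ vertices.

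Given weights $\omega\in\mathbb R^N$, assign cost $M-\omega_i$ to $e_i$ and cost $M$ to the other edges of $G_1$. For all large $M$, each gate has a value $dM-\varphi(\omega)$, where the integer $d$ depends only on the gate. At a sum gate, the functions $\varphi$ are added. At a minimum gate, we keep the input with smaller $d$, or take the maximum of the two functions $\varphi$ if the values of $d$ agree.

So the function $\varphi$ at the output is computed by a $(\max,+)$ circuit with no more gates. By Lemma 12, it is the maximum weight of a stable set of $\Gamma$. □

**Proposition 14.** *Let $\mathcal G$ be a class of graphs closed under minors and under gluing two graphs along an edge, and suppose that some member is not series–parallel. For infinitely many $n$, some graph of $\mathcal G$ on $n$ vertices has terminal sets for which every extended formulation of $\operatorname{conv}(S_{SF})$ has $2^{\Omega(n/\log n)}$ inequalities.*

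**Proof.** The class contains $K_4$ and $K_3$. Glue the cliques $\{\rho_1,\rho_2,i\}$ and $\{\rho_1,\rho_2,i_j,j_i\}$ along $\rho_1\rho_2$, and then glue a triangle along each edge $i_jj_i$. The result contains $G_2$, so $G_2\in\mathcal G$.

By Lemma 12, the stable set polytope of $\Gamma$ is a projection of a face of $\operatorname{conv}(S_{SF})$. Göös, Jain and Watson [5, Theorem 1 and the remark after it] give graphs $\Gamma$ of bounded degree for which every extended formulation of that polytope has $2^{\Omega(|N|/\log|N|)}$ inequalities. For these graphs, $G_2$ has $O(|N|)$ vertices. □

## 7. Open problem

Our description of the forest polytope uses auxiliary variables, and we have eliminated them only for trees. It remains to find the facets of $\operatorname{conv}(S_{SF})$ in the variables $x$ and $y$ alone, for series–parallel graphs. We also do not know whether Theorem 10 holds with a formulation of linear size.
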